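\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}

\begin{document}

\title{A short proof of {\em Wolbachia} invasion by proportional feedback,\\ under explicit conditions on the parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bliman, Aronna, Coelho and da Silva studied a larva--adult mosquito model in which larvae carrying {\em Wolbachia} are released in proportion to the uninfected ones.
Their main theorem states that every nonzero trajectory converges to complete infestation when the gain $K$ exceeds a critical value $K^*$.

We prove this in a few lines, without the theory of monotone systems, when $K^*<R_W-1$, where $R_W$ is the basic offspring number of the infected population.
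This covers every case that the original argument can reach, since we show that its key lemma is false whenever $K^*\geq R_W-1$.
In the latter range we prove convergence for all $K>K^*$ under any one of three additional conditions on the parameters, and for all parameters when $K$ exceeds a larger explicit gain.
The remaining cases of the original statement are neither proved nor disproved here.

\vspace{.15cm}
\noindent
{\bf Keywords} Wolbachia; Global stabilization; Limit sets; Fluctuation method

\vspace{.15cm}
\noindent
{\bf Mathematics Subject Classification} Primary 92D30; Secondary 34D23, 93D15
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{{\em Wolbachia} and vector control}

The bacterium {\em Wolbachia} lowers the ability of {\em Aedes aegypti} to transmit dengue.
It passes from mother to offspring, and the eggs of an uninfected female mated with an infected male do not hatch.
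Infected mosquitoes are therefore favored when they are common, while their lower fitness prevails when they are rare.
A release policy has to carry the population from the second situation to the first.

\subsection{Earlier work on feedback releases}

Bliman, Aronna, Coelho and da Silva \cite{BACS} proposed to release infected larvae at a rate equal to $K$ times the number of uninfected larvae.
They computed the gain $K^*$ beyond which no coexistence equilibrium exists.
Their main result \cite[Theorem 12]{BACS} asserts that, for $K>K^*$, all nonzero trajectories tend to complete infestation.
The proof splits the closed loop into a monotone input-output system and a negative feedback, in the manner of Angeli and Sontag \cite{AS}, and then uses convergence theorems for strongly order-preserving semiflows \cite{Smith}.
Bliman \cite{Bliman} later studied other feedback laws for the same model, by comparison with planar monotone systems.
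We know of no other proof for the proportional law.
All our comments on \cite{BACS,Bliman}, and the statement numbers we quote, refer to the arXiv versions.

\subsection{Description of the problem and of the results}

Our aim is an elementary proof of \cite[Theorem 12]{BACS}.
We obtain one when $K^*<R_W-1$, where $R_W$ is the basic offspring number of the infected population (Theorem \ref{th1}).
It consists in evaluating the equations at two points of the limit set of a trajectory: one where the infected larvae are fewest, and one where the uninfected larvae are most numerous.
This is a form of the classical fluctuation method \cite{HHG}.
The value of $K^*$, and the idea of grouping the release with the competition term, come from \cite{BACS}.

The condition $K^*<R_W-1$ is not assumed in \cite{BACS}, but the proof given there needs it: without it, \cite[Lemma 16]{BACS} is false (Proposition \ref{pr1}).
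Theorem \ref{th2} repairs part of this gap.
It gives convergence for all $K>K^*$ if $K^*=R_W-1$ or if the adult mortality rates satisfy one of two inequalities, and for all parameters if the gain is large enough.
{\em We thus fall short of the full statement of} \cite[Theorem 12]{BACS}.
The cases left open are listed in Section \ref{se5}.

Section \ref{se2} recalls the model.
The results are stated and proved in Section \ref{se3}, where no result of \cite{BACS} is used.
Section \ref{se4} tests the hypotheses on numerical values, and Section \ref{se5} concludes.

\paragraph{Notation}
$\Rset_+^4$ is the closed nonnegative orthant.
For a function $\varphi$ of the state, $\dot\varphi$ is its derivative along the trajectories.

\section{The model of infestation}
\label{se2}

Let $L_U,A_U$ denote the uninfected larvae and adults, and $L_W,A_W$ the infected ones.
The closed-loop system of \cite{BACS} is
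\begin{subequations}
\label{eq1}
\begin{align}
\dot L_U &= \gamma_U R_U \frac{A_U^2}{A_U+A_W} - (1+L_U+L_W)L_U, &
\dot A_U &= L_U-\gamma_U A_U,\\
\dot L_W &= \gamma_W R_W A_W - (1+L_U+L_W)L_W + KL_U, &
\dot A_W &= L_W-\gamma_W A_W .
\end{align}
\end{subequations}
The fraction is set to zero when $A_U=A_W=0$.
The constants $\gamma_U,\gamma_W$ are the adult mortality rates, and $R_U,R_W$ are the basic offspring numbers, written ${\cal R}_0^U,{\cal R}_0^W$ in \cite{BACS}.
The complete infestation equilibrium and the critical gain are
\begin{equation*}
x_{0,W} := \Big(0,\,0,\,R_W-1,\,\frac{R_W-1}{\gamma_W}\Big),\qquad
K^* := \frac{\gamma_W}{\gamma_U}\big(\sqrt{R_U}-\sqrt{R_W}\big)^2 ,
\end{equation*}
the state being ordered as $(L_U,A_U,L_W,A_W)$.

\subsection{Rescaling and general assumption}

As in \cite{BACS}, we always assume
\begin{equation*}
\gamma_U,\ \gamma_W,\ K>0,\qquad R_U>R_W>1 .
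\end{equation*}
Put $(u,a,w,b):=(L_U,\gamma_UA_U,L_W,\gamma_WA_W)$, so that $u$ is here a state variable and not the input.
Define
\begin{equation*}
\rho:=\frac{\gamma_U}{\gamma_W},\qquad c:=1+u+w,\qquad
g(\theta):=\frac{R_U\theta}{\theta+\rho},\qquad
F(a,b):=\frac{R_Ua^2}{a+\rho b}.
\end{equation*}
The function $g$ is increasing and smaller than $R_U$, and $F(a,b)=a\,g(a/b)$ for $b>0$.
System \eqref{eq1} becomes
\begin{subequations}
\label{eq2}
\begin{align}
\dot u &= F(a,b)-cu, & \dot a &= \gamma_U(u-a),\\
\dot w &= R_Wb+Ku-cw, & \dot b &= \gamma_W(w-b).
\end{align}
\end{subequations}
We also use the equation for $w$ in the form
\begin{equation}
\label{eq3}
\dot w = R_W(b-w)+(R_W-1-w)\,w+(K-w)\,u .
\end{equation}

\section{Analysis of the controlled system}
\label{se3}

\subsection{Positivity, boundedness and limit sets}
\label{se31}

\begin{lemm}
\label{le1}
Each initial value in $\Rset_+^4\setminus\{0\}$ gives a unique solution of \eqref{eq2} in $\Rset_+^4$.
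It is defined and bounded on $[0,+\infty)$, and there is $\eta>0$ such that $w,b\geq\eta$ for $t\geq1$.
\end{lemm}

\begin{proof}
The gradient of $F$ is bounded, so the vector field is locally Lipschitz on $\Rset_+^4$.
A closed box is then positively invariant as soon as the field points outward on none of its faces.
By $F\leq R_Ua$ and \eqref{eq3}, this holds for $[0,N]^4$ whenever $N\geq\max\{K;R_U\}$.
This gives global existence and boundedness.

Each equation in \eqref{eq2} consists of a nonnegative source and a loss at a bounded rate.
Hence a positive component stays positive, and positivity passes at once from $a$ to $u$, from $u$ or $b$ to $w$, and from $w$ to $b$.
Thus $\eta:=\min\{K;R_W-1;w(1);b(1)\}$ is positive.
By \eqref{eq3}, the box $[0,N]^2\times[\eta,N]^2$ is positively invariant too.
\end{proof}

From now on, $\Omega$ is the $\omega$-limit set of a fixed nonzero trajectory, and $\un z$, $\ov z$ are the minimum and maximum on $\Omega$ of a coordinate $z$.
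As for any bounded trajectory, $\Omega$ is nonempty and compact, attracts the trajectory, and is a union of complete trajectories.
The last property has the following consequence.
\begin{quote}
(E)\quad {\em If a $C^1$ function $\varphi$ attains its maximum or its minimum over $\Omega$ at $x$, then $\dot\varphi(x)=0$.}
\end{quote}
In particular $a=u$ at the extrema of $a$, and $b=w$ at the extrema of $b$.
With Lemma \ref{le1}, this gives
\begin{equation}
\label{eq4}
\un u\leq a\leq\ov u,\qquad 0<\un w\leq b\leq\ov w\qquad\text{on }\Omega .
\end{equation}

\subsection{The critical gain}

For $\theta>0$, the Cauchy--Schwarz inequality yields
$(R_W+K^*\theta)(1+\rho/\theta)\geq(\sqrt{R_W}+\sqrt{\rho K^*})^2=R_U$, that is,
\begin{equation}
\label{eq5}
g(\theta)\leq R_W+K^*\theta .
\end{equation}

\begin{rema}
Equality holds in \eqref{eq5} for one value of $\theta$.
So for $K\leq K^*$ the equation $g(\theta)=R_W+K\theta$ has a positive root, and $w=b=(g(\theta)-1)/(1+\theta)$, $u=a=\theta w$ is a coexistence equilibrium, as found in \cite{BACS}.
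The hypothesis $K>K^*$ below is therefore necessary.
\end{rema}

\subsection{Global convergence}

The main result is the following.

\begin{theo}
\label{th1}
Assume $K^*<R_W-1$.
If $K>K^*$, every trajectory of \eqref{eq1} starting in $\Rset_+^4\setminus\{0\}$ converges to $x_{0,W}$.
\end{theo}

The next statement reaches parameters with $K^*\geq R_W-1$.
Define
\begin{equation*}
M:=\max\Big\{1;\frac{2\gamma_W}{R_W-1}\Big\}^2,\qquad
K^{**}:=R_U+\frac{M R_U(R_U+\gamma_W^2)}{\rho}.
\end{equation*}

\begin{theo}
\label{th2}
Let $K>K^*$, and assume at least one of the following conditions:
\begin{enumerate}
\item[\rm(i)] $K^*=R_W-1$;
\item[\rm(ii)] $R_U-R_W\leq\gamma_U\leq\gamma_W$;
\item[\rm(iii)] $2\gamma_W\leq R_W-1$;
\item[\rm(iv)] $K\geq K^{**}$.
\end{enumerate}
Then every trajectory of \eqref{eq1} starting in $\Rset_+^4\setminus\{0\}$ converges to $x_{0,W}$.
\end{theo}

Section \ref{se331} shows where the earlier argument stops, and is not needed afterwards.
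Theorem \ref{th1} is proved in Section \ref{se332}, and Theorem \ref{th2} in Section \ref{se333}.

\subsubsection{The scope of the monotone control system approach}
\label{se331}

The proof in \cite[Section 4.3.3]{BACS} uses the open-loop system obtained from \eqref{eq2} by replacing the equation for $w$ with
\begin{equation}
\label{eq6}
\dot w=R_Wb-(1+w)w+\min\{K-w;0\}\,u+Kv ,
\end{equation}
where $v$ is an input.
It rests on \cite[Lemma 16]{BACS}, according to which $u\to0$ for every constant input $v\geq0$, except possibly when $v=w(0)=b(0)=0$.

\begin{prop}
\label{pr1}
If $K>K^*\geq R_W-1$, the open-loop system with $v=0$ has an equilibrium with four positive components.
If $K>K^*>R_W-1$, the same holds for all small constant inputs $v>0$.
\end{prop}

\begin{proof}
Let $w=b$ be the positive root of $w(w+1-R_W)=Kv$.
It equals $R_W-1$ for $v=0$, so $w<K$ for small $v$, and \eqref{eq6} then vanishes whatever the value of $u$.
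It remains to find $u=a>0$ such that
\begin{equation*}
R_U=\frac{(u+\rho w)(1+w+u)}{u}.
\end{equation*}
As $u$ ranges over $(0,+\infty)$, the right-hand side takes all values from $(\sqrt{1+w}+\sqrt{\rho w})^2$ upward.
For $w=R_W-1$, the inequality $R_U\geq(\sqrt{1+w}+\sqrt{\rho w})^2$ is exactly $K^*\geq R_W-1$.
When strict, it persists for small $v>0$.
\end{proof}

Thus \cite[Lemma 16]{BACS} fails for all the parameters excluded from Theorem \ref{th1}.
For these parameters, the planar comparison system in the proof of \cite[Theorem 4]{Bliman} has the same positive equilibria, so that argument does not fill the gap.
These points are not equilibria of the closed loop \eqref{eq1}, and they do not disprove \cite[Theorem 12]{BACS}.

\subsubsection{Extreme values on the limit set and proof of Theorem \ref{th1}}
\label{se332}

\begin{proof}[Proof of Theorem \ref{th1}]
At a point of $\Omega$ where $w=\un w$, property (E), \eqref{eq3} and \eqref{eq4} give
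\begin{equation}
\label{eq7}
(R_W-1-\un w)\,\un w+(K-\un w)\,u\leq0 .
\end{equation}
Hence $m:=\min\{K;\un w\}$ is at least $\min\{K;R_W-1\}$.
Since $(K-\un w)u\geq(m-\un w)\ov u$, we also get
\begin{equation}
\label{eq8}
R_W+m\,\ov u/\un w\leq 1+\ov u+\un w .
\end{equation}
Suppose $\ov u>0$.
At a point of $\Omega$ where $u=\ov u$, property (E), \eqref{eq4} and \eqref{eq5} give
\begin{equation}
\label{eq9}
1+\ov u+\un w\leq c=F(a,b)/\ov u\leq g(\ov u/\un w)\leq R_W+K^*\,\ov u/\un w .
\end{equation}
Comparing \eqref{eq8} and \eqref{eq9} yields $m\leq K^*$, against the hypothesis $K^*<\min\{K;R_W-1\}$.

So $\ov u=0$, and $u=a=0$ on $\Omega$.
Now \eqref{eq7} reads $\un w\geq R_W-1$, and \eqref{eq3} at a maximum of $w$ gives likewise $\ov w\leq R_W-1$.
By \eqref{eq4}, $w=b=R_W-1$ on $\Omega$, which is the desired convergence.
\end{proof}

\subsubsection{Further extreme values and proof of Theorem \ref{th2}}
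\label{se333}

Throughout this section we assume that $K>K^*$ and that the trajectory does {\em not} converge to $x_{0,W}$.
We prove two lemmas under this assumption, and then show that each of (i)--(iv) contradicts it.

\begin{lemm}
\label{le2}
All four coordinates are positive on $\Omega$, and $R_W-1<\un w\leq K^*$.
\end{lemm}

\begin{proof}
The last paragraph of the preceding proof shows that $\ov u>0$.
Inequalities \eqref{eq7}--\eqref{eq9} did not use the hypotheses of Theorem \ref{th1}.
They give $\min\{K;\un w\}\leq K^*$, and so $\un w\leq K^*<K$.

Suppose that $u=0$ at a point of $\Omega$.
Then $\dot u=0$ there by (E), so $a=0$ as well.
For any $\xi>0$, the trajectory thus enters $\{u\leq\xi,\ a\leq\xi\}$ at some time $t\geq1$.
If $g(\xi/\eta)\leq1$ it cannot leave this set, because $b\geq\eta$ gives $F\leq\xi$ there.
Letting $\xi\to0$ yields $\ov u=0$, a contradiction.
Hence $\un u>0$.
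Positivity now follows from \eqref{eq4}, and $\un w>R_W-1$ from \eqref{eq7}.
\end{proof}

Put $\beta:=\un b$, so that $\beta>R_W-1$.
Let $\alpha$ be the smallest positive root $s$ of $g(s/\beta)=1+\beta+s$, with $\alpha:=+\infty$ if there is none.

\begin{lemm}
\label{le3}
At every point of $\Omega$, one has $\max\{u;a;\beta u/w\}\geq\alpha$.
In particular $\alpha$ is finite.
\end{lemm}

\begin{proof}
Otherwise there are $x_0\in\Omega$ and a finite $s_0\leq\alpha$ such that $u$, $a$ and $\beta u/w$ are smaller than $s_0$ at $x_0$.
If $a$ reaches $s_0$ along the trajectory of $x_0$, let $\Gamma$ be the arc from $x_0$ to the first point where it does.
If not, let $\Gamma$ be the $\omega$-limit set of $x_0$.
In both cases $\Gamma$ is a compact subset of $\Omega$.
Moreover $\dot\varphi\geq0$ wherever a $C^1$ function $\varphi$ is maximal over $\Gamma$, except possibly at the initial point of the arc.

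Let $s:=\max_\Gamma a\in(0,s_0]$; in the case of the arc, $s=s_0$.
Put $\theta:=s/\beta$, $G:=g(\theta)$ and $h:=\max\{G-R_W;0\}$.
By the definition of $\alpha$ and by \eqref{eq5},
\begin{equation*}
h\leq G\leq1+\beta+s,\qquad h<K\theta .
\end{equation*}
On $\Gamma$ we have $a\leq\theta b$, hence $F\leq Ga$.
Consider the functions
\begin{equation*}
D:=(s-a)/\gamma_U\geq0,\qquad Q:=u-\theta w-hD,\qquad P:=u-s-GD .
\end{equation*}
Since $\dot D=a-u$, they satisfy on $\Gamma$
\begin{align*}
\dot Q&\leq(G-R_W-h)a-(K\theta-h)u-c(u-\theta w)<-c(u-\theta w),\\
\dot P&\leq(G-c)u .
\end{align*}

At a maximum of $Q$ over $\Gamma$ we have $u<\theta w$, either because $\dot Q\geq0$ or because this is the initial point of the arc.
Hence $Q<0$ on $\Gamma$.

Where $a=s$ we have $\dot a\geq0$, so $P\geq0$.
At the initial point of the arc, $P<0$.
At a maximum of $P$ we thus have both $P\geq0$ and $\dot P\geq0$.
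The first inequality gives $u\geq s$ and, with $Q<0$, also $\theta w>u-hD\geq s$, that is $w>\beta$.
So $c>1+s+\beta\geq G$, and $\dot P<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\mbox{}

\noindent$\bullet$ {\em Condition} (i) contradicts Lemma \ref{le2}.

\medskip
\noindent$\bullet$ {\em Condition} (ii).
Let $\theta$ be the maximum over $\Omega$ of $\max\{u/w;a/w;a/b\}$, and let $G:=g(\theta)$.
(A ratio of the two populations already serves as a Lyapunov function for a planar reduction in \cite[Section 4.3.1]{BACS}.)
Then $F\leq Ga$ on $\Omega$, and $G<R_W+K\theta$ by \eqref{eq5}.
Where $u=\ov u$, property (E) gives $c\leq G$, so that
\begin{equation}
\label{eq10}
1+\ov u+\ov u/\theta\leq G .
\end{equation}
The functions $u-\theta w$, $a-\theta w$ and $a-\theta b$ are nonpositive on $\Omega$.
Take a point where one of them vanishes, and apply (E) to that function.
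\begin{itemize}
\item[$\star$]
If $u=\theta w$, then $a\leq u$ and
$0=F-\theta R_Wb-K\theta u\leq(G-R_W-K\theta)a<0$.
\item[$\star$]
If $u<\theta w=a$, then $c\leq G$ by \eqref{eq4} and \eqref{eq10}.
As $G-R_W\leq\gamma_U$,
\begin{align*}
0&=\gamma_U(u-a)-\theta R_Wb-K\theta u+ca\\
&\leq(\gamma_U-G+R_W)(u-a)+(G-R_W-K\theta)u<0 .
\end{align*}
\item[$\star$]
If $u<\theta w$ and $\theta b=a<\theta w$, then
$0=\gamma_U(u-a)-\gamma_W(\theta w-a)<(\gamma_U-\gamma_W)(\theta w-a)\leq0$.
\end{itemize}
All three cases are impossible.

\medskip
\noindent$\bullet$ {\em Conditions} (iii) {\em and} (iv).
Now put $\theta:=\alpha/\beta$.
Then $1+\beta+\alpha=g(\theta)<R_W+K\theta$, so
\begin{equation}
\label{eq11}
(K-\beta)\,\theta>1+\beta-R_W>0 .
\end{equation}
Let $E:=\exp((b-\beta)/\gamma_W)$.
On $\Omega$ we have $E\geq1$ and, since $1/\beta\leq\sqrt M/(2\gamma_W)$,
\begin{equation}
\label{eq12}
\Big(\frac b\beta\Big)^2\leq M\Big(1+\frac{b-\beta}{2\gamma_W}\Big)^2\leq ME .
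\end{equation}
From $\dot E=(w-b)E$ we obtain
\begin{equation*}
\frac{d}{dt}\log(uE)=\frac Fu-1-u-b,\qquad
\frac{d}{dt}\log(wE)=R_W\frac bw+(K-w)\frac uw-1-b .
\end{equation*}
Let $u_0$ and $w_0$ be the minima of $uE$ and $wE$ over $\Omega$, and let $r:=u_0/w_0$.
Where $b=\beta$ we have $w=\beta$ and $E=1$, so $w_0\leq\beta$.

We claim that $\theta\leq Mr$.
Suppose not, and consider a point where $uE=u_0$.
There $u/w\leq r$ and $uE\leq r\beta$, so $\beta u/w<\alpha$ and $u<\alpha$.
By (E), $F(a,b)=(1+u+b)u$.
Using \eqref{eq12},
\begin{equation*}
F(a,\beta)\leq\frac b\beta F(a,b)\leq\Big(\frac b\beta\Big)^2(1+\alpha+\beta)\,u
\leq(1+\alpha+\beta)Mr\beta<(1+\alpha+\beta)\alpha=F(\alpha,\beta).
\end{equation*}
Hence $a<\alpha$ too.
This contradicts Lemma \ref{le3} and proves the claim.

Consider next a point where $wE=w_0$.
There $w\leq\beta<K$, $u/w\geq r$ and $b/w\geq E$, so (E) gives $(K-\beta)r\leq1+b-R_WE$.
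Together with the claim, this yields
\begin{equation}
\label{eq13}
(K-\beta)\,\theta\leq M\,\sup_{z\geq0}\big(1+\beta+z-R_We^{z/\gamma_W}\big).
\end{equation}

Under (iii), $M=1$ and $\gamma_W\leq R_W$.
The supremum is then attained at $z=0$, and \eqref{eq13} contradicts \eqref{eq11}.

For (iv), note that $z-R_We^{z/\gamma_W}\leq z-z^2/(2\gamma_W^2)\leq\gamma_W^2$.
Also, $1+\beta<g(\theta)<\min\{R_U;R_U\theta/\rho\}$, so that $1+\beta<R_U$ and $\theta>\rho/R_U$.
Thus \eqref{eq13} gives $K<K^{**}$, contrary to (iv).
\end{proof}

\section{Numerical examples}
\label{se4}

The simulations of \cite{BACS} use $\gamma_U=0.8$, $\gamma_W=1$, $R_U=5$ and $R_W=3$, for which $K^*\simeq0.318$ and $R_W-1=2$.
Those of \cite{Bliman} use $\gamma_W/\gamma_U\simeq1.25$, $R_U=45$ and $R_W=34.2$, for which $K^*\simeq0.92$ and $R_W-1=33.2$.
Theorem \ref{th1} covers both sets with a wide margin.

Take instead
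\begin{equation*}
\gamma_U=\tfrac12,\qquad\gamma_W=1,\qquad R_U=8,\qquad R_W=3 ,
\end{equation*}
so that $K^*=22-8\sqrt6\simeq2.40>R_W-1$.
For any $K>K^*$, the point $(L_U,A_U,L_W,A_W)=(1,2,2,2)$ is an equilibrium of the open-loop system of Section \ref{se331} with zero input.
This is an explicit counterexample to \cite[Lemma 16]{BACS}.
The closed loop nevertheless converges to $x_{0,W}$ from every nonzero state, by condition (iii) of Theorem \ref{th2}.

\section{Conclusions and further studies}
\label{se5}

When $K^*<R_W-1$, convergence to complete infestation for all $K>K^*$ follows from an invariant box, the Cauchy--Schwarz inequality and the two estimates \eqref{eq8} and \eqref{eq9}.
No input-output decomposition, linearization or theorem on monotone flows is needed.
This range contains all the parameters for which the argument of \cite{BACS} can apply.

Outside this range our results are partial.
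The statement of \cite[Theorem 12]{BACS} is not established here when the following hold simultaneously:
\begin{equation*}
R_W-1<\min\{K^*;2\gamma_W\},\qquad K^*<K<K^{**},\qquad
\big(\gamma_U<R_U-R_W\ \text{ or }\ \gamma_U>\gamma_W\big).
\end{equation*}
We know neither a proof nor a counterexample in this case.
By Lemma \ref{le2}, a counterexample would have a limit set inside the open orthant, on which the minimum of $L_W$ lies in $(R_W-1,K^*]$.

\end{document}
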